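# Model Inference Without Complete Refinements

Claude

*Autonomous unpublished manuscript*

#### Abstract

Model inference by bidirectional refinements identifies the least Herbrand model of a logic program, starting from an analogous program. Its convergence theorem assumes a complete downward refinement. We show that, over a finite language, an effective complete refinement in either direction exists if and only if the Herbrand base is finite or every symbol has arity at most one. We then give a procedure that needs no such refinement. With an oracle for the ground consequences of programs, it converges to a correct program at the least possible edit distance $k$ from an initial program of size $n$, after at most $(c(n+k)^2/k)^k$ hypotheses. In every language without an effective complete refinement, and for $k$ up to a constant fraction of $n$, this is optimal up to the constant $c$ among deterministic consistent machines. Under the same conditions, allowing hidden predicates lowers the optimum to $\Theta(k\log n)$.

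## 1 Introduction

In inductive inference, a machine reads examples of an unknown rule and has to settle on a description of it. Gold [5] defined identification in the limit and showed how to achieve it by enumeration. Shapiro [15] replaced enumeration by refinement for first order theories, and Laird [9] developed an abstract theory of downward and upward refinements.

Kawasaki, Shinohara and Arikawa [7] used both directions together, so that inference can start from a program analogous to the target. Their main theorem states that the target is identified in the limit if the downward refinement is complete and the upward one can reach the top element [7, Theorems 3 and 4]. It does not relate the cost of the inference, or the program obtained, to the quality of the analogy.

Later work on completeness orders clauses or theories by subsumption or implication. Van der Laag and Nienhuys-Cheng [8] showed that, under subsumption, locally finite complete refinements exist but cannot be proper. Nienhuys-Cheng and de Wolf [12] gave a complete specialization method based on unfolding and subsumption. The order used in [7] is a different one, namely inclusion of least Herbrand models.

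The cost of modifying a given theory is studied under the name of theory revision. Goldsmith, Sloan, Szörényi and Turán [6] bounded the number of queries in terms of edit distance for several propositional classes. Cohen [4] proved cryptographic hardness results for learning recursive programs. Tiwari et al. [17] obtained mistake bounds for certain program templates over finite Herbrand bases.

In this paper we remove the completeness assumption from the theorem of [7] and make its conclusion quantitative, for all logic programs over a finite language. Call a language *rich* if its Herbrand base is infinite and some symbol has arity at least two. The language of the append program, the example of [7], is rich.

- In a rich language the assumption of [7] cannot be met. A complete refinement, downward or upward, can be enumerated only with an oracle that computes $\emptyset''$. In all other languages recursive complete refinements exist (Theorem 1).
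- In every language there are locally finite refinements for which the sign of any counterexample gives the first direction of a shortest path to the target (Theorem 2). With an oracle for ground consequences, they yield a procedure that converges to a nearest correct program. If the initial program has size $n$ and is $k\ge1$ steps from the target, it examines at most $(c(n+k)^2/k)^k$ programs (Theorem 3).
- In a rich language, for $n\ge ck$, every deterministic consistent machine can be forced to output $(n^2/(ck))^k$ different programs, whatever its computing power and the size of its hypotheses (Theorem 4).
- In a rich language, if hypotheses may use hidden predicates, then $2k\log_2((n+k)^2/k)+O(k)$ refinement steps suffice, without backtracking. For $n\ge ck$ this is optimal within a factor tending to $2$ as $n$ grows (Theorem 5).

Several of our tools are borrowed. Keeping equations unevaluated in clause bodies is a form of Rouveirol's flattening [14], and the coding of registers by prime powers is Minsky's [11]. The adversary in Theorem 4 is Angluin's [2]; our part is the family of programs to which it applies. The procedure of Theorem 5 adapts Littlestone's Winnow [10] to recursively enumerable sets, with prior weights in the manner of Barzdin and Freivalds [3].

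## 2 Preliminaries

This section fixes our terminology and prepares the programs used in the negative results.

### 2.1 Logic Programs

Let $L$ be a first order language with finitely many symbols, including a constant and a predicate symbol. Let $B_L$ be its Herbrand base.

A *clause* consists of an atom, its *head*, and a finite multiset of *literals*, its *body*. A literal is an atom or an equation between terms. A *program* is a finite multiset of clauses, taken up to renaming of the variables in each clause. Its *size* is the number of occurrences of symbols in it.

A *ground instance* of a clause is obtained by applying a ground substitution that makes the two sides of every equation identical, and dropping the equations. A set $d\subseteq B_L$ is a *model* of $P$ if it contains the head of every ground instance whose body it contains. The least model is denoted by $h(P)$.

Equations add no expressive power. Applying to each clause a most general unifier of its equations, and discarding the clause if there is none, gives an ordinary definite program with the same ground instances.

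Let $\mathcal E$ be the set of programs and $D=h(\mathcal E)$. Every finite subset of $B_L$ is in $D$, and so is every cofinite subset. Indeed, if the excluded atoms have depth less than $j$, take all other ground atoms and replace their subterms at depth $j$ by distinct variables. This gives finitely many unit clauses defining the set. In particular $B_L\in D$, so we do not need the special program $\{\Box\}$ of [7].

**Definition 2.1** $L$ is *rich* if $B_L$ is infinite and some predicate or function symbol has arity at least two.

If $L$ is not rich, then $h(P)\subseteq h(Q)$ is decidable. This is clear when $B_L$ is finite. Otherwise the inclusion is a monadic second order sentence about a term algebra with unary function symbols, and such sentences are decidable by Rabin's theorem [13].

### 2.2 Inference Problems and Refinements

A *presentation* of a *target* $d_0\in D$ is an infinite sequence of examples $+A$ with $A\in d_0$ and $-A$ with $A\in B_L\setminus d_0$, in which every ground atom occurs. The oracle $EX$ returns the next example. The oracle $ASK$ tells whether $A\in h(P)$, for a program $P$ and a ground atom $A$. It is a restriction of the oracle of [7], which compares two arbitrary programs.

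All inference machines are deterministic, and output a program $H_i$ after the $i$-th example. A machine *identifies $d_0$ in the limit* if, on every presentation of $d_0$, its outputs converge to a program with least model $d_0$. It is *consistent* if $H_i$ always agrees with the first $i$ examples. All procedures in [7] are specified to be consistent.

**Definition 2.2** A *downward refinement* is a recursively enumerable (r.e.) relation $\rho$ on $\mathcal E$ such that $Q\in\rho(P)$ implies $h(Q)\subseteq h(P)$. It is *complete* if
$$h(\rho^*(P))=\{d\in D\mid d\subseteq h(P)\}$$
for every $P$, where $\rho^*$ is the reflexive transitive closure. It is *locally finite* if $\rho(P)$ is a finite set computable from $P$. *Upward refinements* are defined with the inclusions reversed. A refinement *relative to* a set $\mathcal X\subseteq\mathbb N$ need only be r.e. in $\mathcal X$.

The finitely axiomatizable relations of [7] are r.e. We write $W_e$ for the $e$-th r.e. set, $\emptyset'$ for the halting problem and $\emptyset''$ for its jump. The set $\{e\mid W_e=\emptyset\}$ is $\Pi_1$-complete, and $\mathrm{INF}=\{e\mid W_e\text{ is infinite}\}$ is $\Pi_2$-complete [16]. It follows that
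$$\text{if INF is r.e. in }\mathcal X,\text{ then }\emptyset''\le_T\mathcal X. \tag{1}$$
For in that case the complement of $\emptyset'$ is r.e. in $\mathcal X$. Hence $\emptyset'\le_T\mathcal X$, and so the complement of INF is also r.e. in $\mathcal X$.

### 2.3 Counter Programs

In this subsection $L$ is rich. Fix a constant $a$. If some predicate symbol $p$ has arity at least two, choose a function symbol $f$ of positive arity and put
$$\langle t,u\rangle=p(t,u,a,\dots,a).$$
Otherwise choose a unary $p$ and an $f$ of arity at least two, and put
$$\langle t,u\rangle=p(f(t,u,a,\dots,a)).$$
Let $s(t)=f(t,a,\dots,a)$. We write $j$ for the numeral $s^j(a)$ and $t+j$ for $s^j(t)$. The *grid* is $G=\{\langle x,y\rangle\mid x,y\in\mathbb N\}$, which we identify with $\mathbb N^2$. A *grid clause* consists of atoms $\langle t,u\rangle$ whose coordinates have the form $j$ or $X+j$. Its *instances* are obtained by assigning numbers to its variables.

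**Lemma 1.** From a program $R$ one can compute a finite set $R_G$ of grid clauses whose instances are exactly the ground instances of $R$ that have all their atoms in $G$.

**Proof.** Eliminate the equations and treat each clause separately. In the second case above, first substitute $f(X',X'',a,\dots,a)$, with new variables, for every $X$ such that $p(X)$ occurs in the clause. Discard the clause unless every atom now begins with the same symbols as $\langle\cdot,\cdot\rangle$.

In an atom of $G$, the arguments after the two coordinates equal $a$. So do all arguments but the first of every $f$ inside a coordinate. Substitute $a$ for each variable in such a position. These substitutions lose no instance within $G$. If the result is a grid clause, keep it; otherwise it has no instance within $G$. $\square$

A *counter program* is a program over a constant $0$, a unary function symbol $s$ and binary predicate symbols $q_0,\dots,q_{\mu-1}$, where $\mu\ge2$. We write $q(t)$ for $q(t,0)$, and $out$ for $q_0$.

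The *encoding* $P^\mu\in\mathcal E$ of a counter program $P$ is obtained as follows. Replace $0$ by $a$ and $s$ by $s^\mu$. Then replace each atom $q_i(t,u)$ by $\langle t+i,u+1\rangle$, and add $\langle X,0\rangle$ to the body for each variable $X$ of the clause. Finally add the clauses $\langle0,0\rangle$ and $\langle X+\mu,0\rangle\leftarrow\langle X,0\rangle$.

Only the last two clauses derive atoms with second coordinate $0$. They derive $C_\mu=\{\langle\mu x,0\rangle\mid x\in\mathbb N\}$, so all variables range over multiples of $\mu$. Hence
$$h(P^\mu)=C_\mu\cup\{\langle\mu x+i,\mu y+1\rangle\mid q_i(x,y)\in h(P)\}.$$
We write $o(u)=\langle\mu u,1\rangle$ for the code of $out(u)$.

**Definition 2.3** A set $T\subseteq\mathbb N^2$ is *narrow* if there is $c\ge1$ such that every $(x,y)\in T$ satisfies either $y\le c$, or both $x\le cy$ and $y\le cx$.

Finite sets are narrow. Narrowness is preserved by finite unions and by the coding $(x,y)\mapsto(\mu x+i,\mu y+1)$.

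Next we simulate register machines. A machine $M$ starts at instruction $0$ with registers $1,\dots,r$ empty, and runs forever. With the three kinds of instruction below, such machines can print any r.e. set, uniformly in its index [11]. Take distinct primes $\pi_1=2,\pi_2,\dots,\pi_r,\pi$, and let $\Pi$ be their product. For each of these primes $\ell$, the counter program $P_M$ contains

$$mul_\ell(0,0);\qquad mul_\ell(X+1,Y+\ell)\leftarrow mul_\ell(X,Y);$$
$$nd_\ell(j)\quad(0<j<\ell);\qquad nd_\ell(X+\ell)\leftarrow nd_\ell(X).$$

It contains the following clauses for instruction $j$.

- For "increment register $i$ and go to $j'$":
$$run_{j'}(W)\leftarrow run_j(U),\ mul_\pi(U,V),\ mul_{\pi_i}(V,W).$$
- For "if register $i$ is zero go to $j'$, otherwise decrement it and go to $j''$":
$$run_{j'}(V)\leftarrow run_j(U),\ mul_\pi(U,V),\ nd_{\pi_i}(V);$$
$$run_{j''}(W)\leftarrow run_j(U),\ mul_\pi(U,V),\ mul_{\pi_i}(W,V).$$
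- For "print register $1$ and go to $j'$":
$$run_{j'}(V)\leftarrow run_j(U),\ mul_\pi(U,V);\qquad ext(U,1)\leftarrow run_j(U).$$

Its last two clauses are
$$ext(U',W')\leftarrow ext(U,W),\ mul_2(U',U),\ mul_2(W,W');$$
$$out(W)\leftarrow ext(U,W),\ nd_2(U).$$
For $g\ge1$ prime to $\Pi$, let $P_{M,g}$ be $P_M$ with the clause $run_0(g)$ added.

**Lemma 2.** In $h(P_{M,g})$ the following hold.

1) $out(w)$ is true if and only if $w=2^z$ for a number $z$ printed by $M$.
2) All other relations are primitive recursive, and are decidable uniformly in $M$ and $g$.
3) The relations $mul_\ell$, $nd_\ell$ and $run_j$ are narrow. If $M$ prints only finitely often, $ext$ is finite.
4) In every true $run_j$ or $ext$ atom, the largest divisor of the first argument that is prime to $\Pi$ equals $g$.

**Proof.** The atom $mul_\ell(x,y)$ means $y=\ell x$, and $nd_\ell(x)$ means $\ell\nmid x$. By induction, the true atoms $run_j(v)$ are those with $v=g\pi^t\prod_i\pi_i^{z_i}$, where after $t$ steps $M$ is at instruction $j$ with register contents $z_i$. As $t\le v$, this is decided by simulating $v$ steps. The atom $ext(u,w)$ is true if and only if $w$ is a power of $2$ and $run_j(uw)$ is true for a print instruction $j$. All four assertions follow. $\square$

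Fix a recursive set $J$ that is not primitive recursive, and a machine $M_J$ that prints exactly the numbers $j^2$ with $j\in J$. Put
$$\Lambda=\{2^{j^2}\mid j\in J\},\qquad O_\mu=\{o(u)\mid u\in\Lambda\}.$$
The set $\Lambda$ is recursive but not primitive recursive, and the ratio of its consecutive elements tends to infinity. The next lemma says that a program cannot derive $O_\mu$ when the other atoms available to it are too simple.

**Lemma 3.** Let $d=F\cup T\cup O_\mu\subseteq G$. Suppose that membership in $F$ depends only on the residues of the coordinates modulo $\mu$, that $T$ is narrow and primitive recursive, and that $F\cup T$ contains no atom $o(u)$ with $u\in\mathbb N$. Then no program $R$ that has $d$ as a model satisfies $O_\mu\subseteq h(R)$.

**Proof.** Suppose that $R$ is such a program. Let $c$ witness the narrowness of $T$. Let $b\ge c$ bound the numbers occurring in $R_G$, and let $v$ bound the number of variables in a clause of $R_G$.

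Let $u\in\Lambda$ and $u\ge b$. Since $h(R)\subseteq d$, the step that first derives $o(u)$ gives a clause of $R_G$ and an assignment $\nu_u$ with head $o(u)$ and body in $d\setminus\{o(u)\}$. We shall replace $\nu_u$ by an assignment with small values.

One of the $v+1$ intervals
$$\big((2c)^j\mu u,\ (2c)^{j+1}\mu u\big],\qquad 0\le j\le v,$$
contains no value of $\nu_u$. Call it $(B,2cB]$. A variable is *high* if its value exceeds $2cB$, and a coordinate is high if it contains a high variable. All other variables and coordinates are *low*. Low coordinates have values at most $B+b\le2B$, and both coordinates of the head are low.

A high coordinate exceeds $c$, and it exceeds $c$ times any low coordinate. By narrowness we obtain:

> $(*)$ A body atom with one high and one low coordinate either lies in $F$ under $\nu_u$, or has its low coordinate at most $c$.

The *type* of $u$ consists of the clause, the set of high variables and, for each variable $X$, the numbers $\nu_u(X)\bmod\mu$ and $\min(\nu_u(X),c+1)$. There are finitely many types. Choose a representative of each, and let $u_0$ represent the type of $u$.

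Let $\nu'$ agree with $\nu_u$ on the low variables and with $\nu_{u_0}$ on the high ones. The head is still $o(u)$. For a body atom there are three cases.

a) If both coordinates are low, it is the same under $\nu'$ as under $\nu_u$.

b) If both are high, it is the same under $\nu'$ as under $\nu_{u_0}$.

c) Otherwise apply $(*)$ to $u_0$. If the atom lies in $F$ under $\nu_{u_0}$, it does so under $\nu'$, because the residues agree. If its low coordinate is at most $c$ under $\nu_{u_0}$, that coordinate has the same value under $\nu_u$. The atom is then the same under $\nu'$ as under $\nu_{u_0}$.

Thus the body lies in $d$ under $\nu'$. There is a constant $C$, independent of $u$, such that all variables and coordinates have values at most $Cu$ under $\nu'$.

Consider a body atom of the form $o(u')$ under $\nu'$. Then $u'\in\Lambda$. Either the atom comes from case a), so that $u'\ne u$ and $u'\le Cu$, or it is one of the finitely many body atoms of the representatives. For large $u$ both alternatives give $u'<u$, since the next element of $\Lambda$ after $u$ exceeds $Cu$.

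Hence, for all sufficiently large $u\in\mathbb N$, we have $u\in\Lambda$ if and only if some clause of $R_G$ has an instance with values at most $Cu$, head $o(u)$, and body in
$$F\cup T\cup\{o(u')\mid u'\in\Lambda,\ u'<u\}.$$
The "only if" part has just been proved, and the "if" part holds because $d$ is a model of $R$. This is a course-of-values recursion with bounded quantifiers over primitive recursive relations. So $\Lambda$ is primitive recursive, a contradiction. $\square$

## 3 Model Inference Without Complete Refinements

We first determine when one direction of refinement can be complete. We then introduce a pair of refinements and the inference procedures.

### 3.1 Refinements in One Direction

Inclusion of least models is a weaker relation than logical implication.

**Example 3.1** Let
$$P=\{p(0);\ \ p(s(X))\leftarrow p(X);\ \ q(X)\leftarrow p(X)\},\qquad d=\{q(s^i(0))\mid i\ge0\}.$$
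Then $d\in D$ and $d\subseteq h(P)$. A definite program with least model $d$ can use in its derivations only clauses made of $q$-atoms. If $P$ implies such a clause, the clause is a tautology or has a ground head. Finitely many of these derive only finitely many atoms. So no program implied by $P$ has least model $d$.

The downward refinement of [7] produces only logical consequences, so it cannot reach $d$ from $P$. The proof of its completeness [7, Theorem 1] uses implication in place of inclusion. The following theorem shows that in a rich language no choice of operations can repair this, and that the same is true of the upward completeness stated in [7, Theorem 2].

**Theorem 1.** If $L$ is not rich, there are locally finite complete refinements in both directions. If $L$ is rich, the following are equivalent for every $\mathcal X\subseteq\mathbb N$.

a) There is a complete downward refinement relative to $\mathcal X$.

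b) There is a complete upward refinement relative to $\mathcal X$.

c) $\emptyset''\le_T\mathcal X$.

**Proof.** Let $\rho(P)$ consist of all $Q$ of size at most that of $P$ with $h(Q)\subseteq h(P)$, together with $P$ enlarged by one copy of a fixed tautology. This relation is complete, and so is its upward counterpart. Both are computable from the inclusion relation. That relation is decidable if $L$ is not rich, and is always $\Pi_2$. This proves the first assertion, and that c) implies a) and b).

Now let $L$ be rich. Let $M_e$ print the elements of $W_e$. Let $P_e$ be the encoding, with a suitable $\mu$ computed from $e$, of $P_{M_e,1}$ together with the clause $out(X)\leftarrow out(X+1)$.

*a) implies c).* Let $\rho$ be the given refinement. Put $d=C_\mu\cup\{o(u)\mid u\in\mathbb N\}$, which is the least model of $\{out(X)\}^\mu$. By Lemma 2, $d\subseteq h(P_e)$ if and only if $W_e$ is infinite.

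Given $R$, substitute $0$ and $1$ in all possible ways for the variables that occur in second coordinates in $R_G$. Discard the clauses with a second coordinate greater than $1$, and call the result $R'$. We read $\langle t,0\rangle$ and $\langle t,1\rangle$ as two unary predicates over $0$ and $s$. Then $R'$ is a program in a language that is not rich, and $d$ is a least model in that language. So $d\subseteq h(R')$ is decidable, uniformly in $e$ and $R$.

We always have $h(R')\subseteq h(R)$, with equality when $h(R)=d$. Therefore
$$e\in\mathrm{INF}\iff d\subseteq h(R')\ \text{ for some }R\in\rho^*(P_e).$$
The right side is r.e. in $\mathcal X$, and (1) applies.

*b) implies c).* Let $\gamma$ be the given refinement. We first show $\emptyset'\le_T\mathcal X$. Put $A_0=\langle0,1\rangle$ and $d=B_L\setminus\{A_0\}\in D$. Then $h(P_e)\subseteq d$ if and only if $W_e=\emptyset$.

It is decidable whether $d$ is a model of a program $R$. After the equations are eliminated, it fails to be one exactly when some head matches $A_0$ and the matching substitution turns no body atom into $A_0$. Indeed, the remaining variables can then be replaced by a term larger than $A_0$. Now $W_e=\emptyset$ if and only if $d$ is a model of some $R\in\gamma^*(P_e)$. So a $\Pi_1$-complete set is r.e. in $\mathcal X$, and $\emptyset'\le_T\mathcal X$.

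Next let $M'_e$ enumerate $W_e$ without repetition, and print the square of the $i$-th element of $J$ when the $i$-th element of $W_e$ appears. Name the predicates so that $P=P_{M_J,1}$ and $P'=P_{M'_e,1}$ share only $out$. Let $Q$ be $P'$ together with the unit clauses $q(X,Y)$ for all predicates $q\ne out$ of $P$. Encode $P$ and $Q$ with a common $\mu$, and put
$$d_e=h(Q^\mu)\cup O_\mu.$$
The atoms $o(u)$ in $d_e$ are exactly those of $O_\mu$. So $d_e$ is decidable uniformly in $e$, by Lemma 2.

If $W_e$ is infinite, then $d_e=h(Q^\mu)\supseteq h(P^\mu)$. By completeness, $d_e$ is a model of some $R\in\gamma^*(P^\mu)$.

If $W_e$ is finite, then $d_e$ has the form required in Lemma 3. The added unit clauses give $F$. The set $T$ consists of $C_\mu$ and the codes of the atoms of $h(P')$ with predicates other than $out$; it is narrow and primitive recursive by Lemma 2. Every $R\in\gamma^*(P^\mu)$ satisfies $O_\mu\subseteq h(R)$, so none has $d_e$ as a model.

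The statement "$d_e$ is a model of $R$" is $\Pi_1$, hence decidable in $\mathcal X$. Thus INF is r.e. in $\mathcal X$, and (1) applies. $\square$

The obstruction applies to machines of any design.

**Corollary.** Let $L$ be rich. No machine computable with $ASK$ can, for every given $P_0$, identify every target $d_0\subseteq h(P_0)$ while outputting only programs $H$ with $h(H)\subseteq h(P_0)$. The same holds with both inclusions reversed.

**Proof.** Consider a finite sequence of examples in which no atom has both signs. Since $D$ contains the finite sets, it begins a presentation of a target below $h(P_0)$ exactly when its positive atoms lie in $h(P_0)$. Since $D$ contains the cofinite sets, it begins a presentation of a target above $h(P_0)$ exactly when its negative atoms lie outside $h(P_0)$. These conditions and $ASK$ are decidable in $\emptyset'$. The outputs of the machine on such sequences would therefore form a complete refinement relative to $\emptyset'$, contrary to Theorem 1. $\square$

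### 3.2 Refinements in Both Directions

We record unifications and substitutions as equations, so that each can be undone in one step.

**Definition 3.1** From now on, $\rho(P)$ is the set of programs obtained from $P$ by one of the following operations.

1) Remove a clause.
2) Add an equation $X=Y$ to a body.
3) Add an equation $X=f(U_1,\dots,U_r)$ to a body, for any function symbol or constant $f$.
4) Add an atom $p(U_1,\dots,U_r)$ to a body, for any predicate symbol $p$.

Here $X$ and $Y$ are arbitrary variables, which need not occur in the clause. The $U_i$ are distinct variables, new to the clause and different from $X$. The set $\gamma(P)$ consists of the programs obtained by one of the following operations.

5) Add a unit clause $p(X_1,\dots,X_r)$ with distinct variables.
6) Remove a literal from a body.

Clearly $\rho$ is a locally finite downward refinement and $\gamma$ is a locally finite upward one. A *path* is a sequence of these operations, in any mixture of directions.

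**Definition 3.2** The *distance* $\delta(P,d)$ is the least length of a path from $P$ to a program with least model $d$. The number of programs reachable from $P$ in at most $k$ steps is denoted by $N(P,k)$.

The distance is finite for every $d\in D$. We can remove all clauses, and then build an equivalent of any definite clause: introduce its atoms by 5) and 4), spell out their arguments by 3), and identify variables by 2).

**Example 3.2** In Example 3.1, remove the clause $p(0)$, and then remove $p(X)$ from the body of the last clause. The result has least model $d$. So $\delta(P,d)\le2$.

A counterexample suggests only one direction, even if the hypothesis errs in both. The next theorem says that following it never lengthens the way. It takes the place of completeness.

**Theorem 2.** Let $P\in\mathcal E$ and $d\in D$.

a) If $h(P)\not\subseteq d$, then $\delta(P',d)=\delta(P,d)-1$ for some $P'\in\rho(P)$.

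b) If $d\not\subseteq h(P)$, then $\delta(P',d)=\delta(P,d)-1$ for some $P'\in\gamma(P)$.

**Proof.** Take a shortest path from $P$ to a program $Q$ with $h(Q)=d$, and follow each occurrence of a clause or literal along it. Rename variables so that any variable new to a clause at some step has not appeared earlier on the path. Steps on different clauses commute. It suffices to find a path to $Q$, no longer than this one, that starts in the required direction.

a) Some clause of $P$ is removed or receives a literal along the path. Otherwise every clause of $P$ would survive in $Q$ with a part of its body, giving $h(P)\subseteq h(Q)$.

If the clause is removed, remove it at the first step and omit the other steps on it. If not, move the first addition to it to the front of the path. This is legal by the choice of variables. The steps on this clause that it overtakes only remove literals of $P$, and they remain legal.

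b) Some clause of $Q$ was created by 5), or descends from a clause of $P$ and has lost one of its original literals. Otherwise every clause of $Q$ would be a clause of $P$ with a possibly enlarged body, giving $h(Q)\subseteq h(P)$.

In the first case, move the creation to the front. In the second, move the removal of that literal to the front. The additions it overtakes remain legal, because $X$ and $Y$ need not occur in the clause and the $U_i$ are still new. The removals it overtakes concern other literals. $\square$

**Lemma 4.** There is a constant $c$, depending only on $L$, such that
$$N(P,k)\le\big(c(n+k)^2/k\big)^k$$
whenever $k\ge1$ and $P$ has size at most $n$.

**Proof.** Consider a shortest path from $P$ to a given program, of length at most $k$, with variables named as above. It never applies 6) to a literal that it has added, since both steps could be omitted.

Call the literals of $P$, and all clauses and variables appearing on the path, *objects*, and number them in order of appearance. There are at most $\alpha=c_1(n+k)$ of them, for a constant $c_1\ge1$. Call a step a *link* if it adds $X=Y$ for variables already in the clause. A link creates no object and is described by a pair of objects. Every other step is described by one of boundedly many kinds and at most one object.

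The final program is determined by the multiset of links and the sequence of the other steps. Pad this sequence with idle steps so that there are $k$ steps in all. There are at most $(2\alpha^2)^j/j!$ multisets of $j\le k$ links. So, for a constant $c_2\ge2$,
$$N(P,k)\le\sum_{j=0}^k(c_2\alpha)^{k-j}\frac{(2\alpha^2)^j}{j!}\le(k+1)\exp(k)\Big(\frac{c_2\alpha^2}{k}\Big)^k.$$
The last inequality uses $\alpha\le\alpha^2/k$ and $1/j!\le\exp(k)/k^j$. $\square$

### 3.3 Inference Procedures

Our first procedure uses a queue, as does Procedure 3 of [7]. It refines each refuted program in just one direction.

**Procedure 1.** (Inference of a Nearest Correct Program)

*Input:* A program $P_0$, the oracle $ASK$, and an oracle $EX$ presenting $d_0\in D$.

*Output:* Programs $H_1,H_2,\dots$, where $H_i$ agrees with the first $i$ examples.

*Method:*

```
H := P0;  Seen := {P0};  Queue := empty;  S := empty
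do forever
  add EX() to S
  while some example in S contradicts H do
    take the first such example
    if it is positive then New := γ(H) \ Seen
                      else New := ρ(H) \ Seen
    add the members of New to Seen and to the tail of Queue
    discard H, and move the head of Queue into H
  output H
```

**Theorem 3.** For every $L$, every $P_0$ and every $d_0\in D$, Procedure 1 is consistent and identifies $d_0$ in the limit. Its final program is reached from $P_0$ in exactly $\delta(P_0,d_0)$ steps. If $P_0$ has size at most $n$ and $k\ge\max(1,\delta(P_0,d_0))$, then $H$ takes at most $(c(n+k)^2/k)^k$ values, where $c$ depends only on $L$.

**Proof.** Write $\delta(P)$ for $\delta(P,d_0)$, and put $k_0=\delta(P_0)$. By Theorem 2, when a program $H$ is discarded, *Seen* contains a program of distance $\delta(H)-1$. Hence a member of *Seen* of least distance has not been discarded. So the queue is never empty when its head is requested.

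Give $P_0$ generation $0$, and give the members of *New* the generation of $H$ plus one. Each generation is finite, and programs enter $H$ in order of generation. A program of generation $j$ is reached from $P_0$ in $j$ steps, so it is incorrect if $j<k_0$. An incorrect $H$ is eventually contradicted by an example. Therefore every program of generation less than $k_0$ is eventually discarded.

We show by induction on $j\le k_0$ that some program of generation at most $j$ has distance at most $k_0-j$. For $j=0$ take $P_0$. Let $P$ be such a program for some $j<k_0$. When $P$ is discarded, *Seen* contains a program of distance $\delta(P)-1$. All members of *Seen* then have generation at most $j+1$, which completes the induction.

Thus some correct program has generation $k_0$. A correct program is never discarded, so no later generation enters $H$. Consequently $H$ takes at most $N(P_0,k_0)\le N(P_0,k)$ values, and every execution of the while loop ends. The last value is correct and has generation $k_0$. Lemma 4 gives the bound. $\square$

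Enumerating all programs in order of distance would give the same worst-case bound, and one might expect a cleverer use of the examples to do much better. In a rich language it cannot.

**Theorem 4.** Let $L$ be rich. There is a constant $c$ such that, for all $k\ge1$ and $n\ge ck$, some program $P_0$ of size at most $n$ has the following property. Every consistent machine with outputs in $\mathcal E$, computable or not, outputs at least
$$\big(n^2/(ck)\big)^k$$
different programs on some presentation of some target $d_0$ with $\delta(P_0,d_0)\le k$.

**Proof.** Let $m\ge k$. Extend $P_{M_J}$ by the two clauses defining $mul_\Pi$ and by the following clauses.

$$le(m);\qquad le(X)\leftarrow le(X+1);$$
$$quo(Y,0)\leftarrow le(Y);\qquad quo(X+m+1,V+1)\leftarrow quo(X,V);$$
$$rem(Y,Y)\leftarrow le(Y);\qquad rem(X+m+1,Y)\leftarrow rem(X,Y);$$
$$wt(0,0);\qquad wt(X,I)\leftarrow quo(X,V),\ rem(X,0),\ wt(V,I);$$
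$$wt(X,I+1)\leftarrow quo(X,V),\ rem(X,Y+1),\ wt(V,I),\ le(I+1).$$

Here $quo$ and $rem$ give the quotient and remainder on division by $m+1$. The atom $wt(x,i)$ says that $i\le m$ and that $x$ has exactly $i$ nonzero digits in base $m+1$. All these relations are narrow and primitive recursive. Add two more clauses:

$$run_0(V+1)\leftarrow key(X),\ mul_\Pi(X,V);$$
$$\begin{aligned}key(X_0)\leftarrow{}&wt(X_0,k),\\&rem(X_0,Y_1),\ quo(X_0,X_1),\ \dots,\ rem(X_{m-1},Y_m),\ quo(X_{m-1},X_m),\\&X_m=0,\ Z_1=1,\ Z_2=Z_1+1,\ \dots,\ Z_m=Z_{m-1}+1.\end{aligned}$$

Let $P_0$ be the encoding of this counter program. Its number $\mu$ of predicates is independent of $m$ and $k$. So $P_0$ has size at most $c_1m$, for an integer $c_1$ depending only on $L$.

Call $\tau<(m+1)^m$ a *key* if it has exactly $k$ nonzero digits in base $m+1$. The number of keys is
$$K=\binom mk m^k\ge(m^2/k)^k.$$
Given a key $\tau$, add $Y_i=Z_j$ to the last clause whenever the $i$-th digit of $\tau$ from the right is $j\ne0$. In the encoded program these are $k$ applications of operation 2). Let $d_\tau$ be the resulting least model, so that $\delta(P_0,d_\tau)\le k$.

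After these additions $key(x)$ holds only for $x=\tau$. The simulation of $M_J$ therefore starts from $g=\Pi\tau+1$. Hence
$$d_\tau=d_*\cup\Delta_\tau,$$
where $\Delta_\tau$ consists of the codes of the true $key$, $run_j$ and $ext$ atoms, and the remainder $d_*$ does not depend on $\tau$. By part 4) of Lemma 2, the sets $\Delta_\tau$ are pairwise disjoint.

The set $d_*$ is the union of $O_\mu$ and a narrow primitive recursive set containing no atom $o(u)$. By Lemma 3 with $F=\emptyset$, no program has least model $d_*$.

Now present $+\langle0,0\rangle$ as the first example. After the output $H_i$, for $i<K$, choose an atom on which $h(H_i)$ and $d_*$ differ, and present it with the sign it has in $d_*$. By disjointness, each such example is false for at most one $d_\tau$. So the examples always begin a presentation of some $d_\tau$, up to and including the $K$-th. The $(i+1)$-th example contradicts $H_i$, while all later outputs agree with it. Thus $H_1,\dots,H_K$ are pairwise different.

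Finally take $c=4c_1^2$ and $m=\lfloor n/c_1\rfloor$. If $n\ge ck$, then $m\ge k$ and $m\ge n/(2c_1)$. Hence $K\ge(n^2/(ck))^k$. $\square$

### 3.4 Inference with Hidden Predicates

Theorem 4 depends on the hypotheses being written in $L$. Suppose now that $L$ is rich and that a hypothesis $H$ may contain further, *hidden*, predicate symbols. Correctness and consistency then refer to its *visible model* $h(H)\cap B_L$.

We use the theorem of Andréka and Németi [1]: every r.e. relation on a finitely generated infinite Herbrand universe is defined, in the least model, by a predicate of some definite program with the same constants and function symbols. Applied to a universal relation, it converts an index of any r.e. subset of $B_L$ into a program with that visible model.

If $Q\in\mathcal E$ is reachable from $P_0$ in $j$ steps and no fewer, put
$$w(Q)=2^{-j-1}/N(P_0,j).$$
These weights sum to at most $1$. Let $\sigma$ be a finite sequence of ground atoms and $\Phi$ a finite set of programs. The *current weight* of a reachable $Q$ is $0$ if $Q\in\Phi$. Otherwise it is $2^iw(Q)$, where $i$ is the number of terms of $\sigma$ that lie in $h(Q)$. The *support* of an atom $A$ is the total current weight of the programs $Q$ with $A\in h(Q)$.

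Supports can be approximated effectively from below. So the atoms with support greater than $1$ form an r.e. set, and we can compute a program $H(\sigma,\Phi)$ with this visible model. Extending $\sigma$ refines this program upward, and enlarging $\Phi$ refines it downward.

**Procedure 2.** (Inference Without Backtracking)

*Input and Output:* As in Procedure 1, with hidden predicates allowed in the outputs.

*Method:*

```
σ := empty;  Φ := empty;  S := empty
do forever
  add EX() to S
  while some example in S contradicts H(σ,Φ) do
    take the first such example
    if it is +A then append A to σ                      (upward)
    if it is -A then search for finitely many programs
      that derive A and have total current weight > 1,
      and add them to Φ                                 (downward)
  output H(σ,Φ)
```

**Theorem 5.** Let $L$ be rich and $k\ge1$.

a) Procedure 2 is consistent and identifies every $d_0\in D$ in the limit. If $P_0$ has size at most $n$ and $\delta(P_0,d_0)\le k$, its total number of refinement steps is at most
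$$2\log_2N(P_0,k)+2k+4\ \le\ 2k\log_2\frac{(n+k)^2}{k}+O(k).$$

b) There is a constant $c$, depending only on $L$, such that for $n\ge ck$ some $P_0$ of size at most $n$ has the following property. Every consistent machine, even with hidden predicates, outputs more than $k\log_2(n^2/(ck))$ different programs on some presentation of some $d_0$ with $\delta(P_0,d_0)\le k$.

**Proof.** a) The search in a downward step ends, since the support of $A$ exceeds $1$. Choose $Q^*$ within $k$ steps of $P_0$ with $h(Q^*)=d_0$. It derives no negative example, so it never enters $\Phi$.

Suppose that $u$ upward and $v$ downward steps have been made. Before an upward step, the current weight of $Q^*$ is at most the support of $A$, which is at most $1$. The step doubles this weight. Hence $2^{u-1}w(Q^*)\le1$, and so
$$u\le\log_2N(P_0,k)+k+2.$$
The total weight starts at no more than $1$ and stays positive. An upward step adds the support of $A$, which is at most $1$, and a downward step removes more than $1$. Hence $v\le u$.

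Together with Lemma 4, this proves the bound. After the last step no example contradicts the hypothesis, so its visible model is $d_0$.

b) Add $key(X)\leftarrow key(X+1)$ to the counter program of Theorem 4, adjusting $c_1$. In the target belonging to a key $\tau$, the atom $key(x)$ now holds exactly for $x\le\tau$.

Begin with the example $+\langle0,0\rangle$. Suppose that the keys compatible with the examples so far are $\tau_1<\dots<\tau_t$, with $t\ge2$. Present the code of $key(\tau_{\lfloor t/2\rfloor+1})$ with the sign that contradicts the latest output. At least $\lfloor t/2\rfloor$ keys remain compatible. This can be done $\lfloor\log_2K\rfloor$ times. By consistency it forces $\lfloor\log_2K\rfloor+1>\log_2K$ different outputs. $\square$

## 4 Concluding Remarks

Bidirectional refinement was proposed in [7] as a natural way to use an analogous program. In rich languages it is also necessary: no effective refinement in one direction reaches every target lying in that direction. Two incomplete refinements together find a nearest correct program. For $n\ge ck$, the number of hypotheses that a deterministic consistent machine needs in the worst case is $2^{\pm O(k)}(n^2/k)^k$ within the language, and $\Theta(k\log n)$ with hidden predicates.

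These bounds count hypotheses and refinement steps. They are not bounds on running time, and both procedures use $ASK$, which is undecidable in rich languages. We have not closed the factor $2$ in Theorem 5, nor determined the optimal bounds when $k$ is large compared with $n$.
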